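\documentclass[9pt,technote,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Undecidability of Dwell-Time Design for Two-Mode Linear Systems with a Random Switching Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the design of stabilizing switching signals for continuous-time switched linear systems in which each dwell time is the sum of a fixed part and an exponentially distributed part. No algorithm can decide whether stabilizing fixed dwell times exist, even for two positive subsystems with rational matrices of one fixed dimension and with unit transition rates. The proof encodes a Diophantine equation with any number of unknowns in the two dwell times. It also shows that positivity of $c^Te^{F_1s+F_2t}b$ for $s,t\ge0$ is undecidable for rational data with commuting $F_1,F_2$. If the transition rates can be chosen without an upper bound, the optimal mean-square decay rate cannot even be approximated. If they are confined to a known compact interval of positive numbers, then for all rational subsystem matrices an algorithm computes this rate to any accuracy, together with a nearly optimal design.
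\end{abstract}

\begin{IEEEkeywords}
Dwell time, random switching, stochastic stabilization, undecidability.
\end{IEEEkeywords}

\section{Introduction}

The stability of a switched system depends on the timing of its switches as much as on its subsystems. Poor timing can destabilize stable subsystems, and good timing can stabilize unstable ones \cite{Lib}. The dwell times are therefore natural design parameters, and tuning them requires no measurement of the state.

Xiong, Lam, Shu and Mao \cite{XLSM} considered signals that stay in each mode for a fixed time followed by an exponentially distributed time. For given parameters they characterized stochastic stability by linear matrix inequalities, extending the test for Markovian jump systems \cite{JC}. They plotted stability regions in the plane of two fixed dwell times, and they proposed the development of algorithms that find stabilizing parameters. Exact stability tests are now available for semi-Markov and Markov regenerative signals \cite{OM,OP}. Parameters that enter a positive semi-Markov jump system through posynomials can be tuned by convex optimization \cite{ZOS}. These results do not determine whether the stability region of \cite{XLSM} is empty.

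In this paper, that design problem is shown to be unsolvable, and its approximate version is solved for bounded transition rates. The subsystem matrices are taken to be rational. The results are that (1) the existence of stabilizing fixed dwell times is undecidable for two modes with unit transition rates, which is the setting of the plots in \cite{XLSM}, once the state dimension is a suitable fixed number; (2) if the rates are also free, no algorithm can separate systems that such a signal stabilizes with a fixed margin from systems that no signal of any kind stabilizes; (3) if the rates lie in a known compact interval of positive numbers, the optimal decay rate is computable for any number of modes. The last result rests on an estimate which shows that, for given rates, stability is governed by a convex piecewise linear function of the fixed dwell times, up to a logarithmic error.

Compared with earlier undecidability results for switched systems, the new feature is that the unknown is only a pair of real numbers. The discrete-time results on growth rates, boundedness and feedback stabilization \cite{TB,BT,JM} quantify over switching sequences of unbounded length. So does the recent theorem that uniform stability is undecidable in continuous time for three or more modes \cite{SLL}. Hilbert's tenth problem has been encoded in elementary functions \cite{Ric} and in products of matrix exponentials \cite{OPSW}. Those encodings spend a real variable on each integer unknown, or else use terms such as $\sin t^3$, which no linear time-invariant system generates. Here Pisot units are used to store any number of integers in two times. To our knowledge, the resulting undecidability of the two-variable continuous Skolem problem is new. The one-variable problem with algebraic data is open \cite{BDJB,COW}.

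\textit{Notation:} $\norm{\cdot}$ is the Euclidean norm or the induced matrix norm. The spectral radius of $A$ is $\rho(A)$, and the largest real part of its eigenvalues is $\alpha(A)$. The superscripts $T$ and $*$ denote transpose and conjugate transpose. Inequalities between Hermitian matrices refer to the semidefinite order. A matrix is Metzler if its off-diagonal entries are nonnegative. The standard basis vectors are $e_j$, and $\mathbb N=\{0,1,\ldots\}$. The letter $C$ denotes positive constants whose value may change from line to line.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A_{r(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad r(t)\in\{1,\ldots,m\}.
\end{equation}
A switching signal is a piecewise constant function $r$ with finitely many switches on bounded intervals. A \emph{design} is a pair $(d,\Pi)$, where $d\in[0,\infty)^m$ and $\Pi=(\pi_{ij})$ is a transition rate matrix with $v_i\triangleq-\pi_{ii}>0$. It generates the random signal of \cite{XLSM}, with switching times $0=t_0<t_1<\cdots$, as follows. On entering mode $i$, the signal stays there for a time $\tau_i=d_i+\eta_i$, where $\eta_i$ is exponential with parameter $v_i$. It then moves to $j\ne i$ with probability $\hat\pi_{ij}\triangleq\pi_{ij}/v_i$. All draws are independent, and we put $\hat\pi_{ii}=0$.

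\begin{definition}
A design is \emph{stabilizing} if \eqref{sys} is stochastically stable, that is, $\E\int_0^\infty\norm{x(t)}^2dt<\infty$ for every initial state and mode. The \emph{growth rate} $\lambda(d,\Pi)$ is the infimum of the numbers $\gamma$ such that the design is stabilizing for the matrices $A_i-\gamma I$.
\end{definition}

Replacing $A_i$ by $A_i-\gamma I$ multiplies $x(t)$ by $e^{-\gamma t}$. Hence stability persists when $\gamma$ increases, and $|\lambda(d,\Pi)|\le\max_i\norm{A_i}$. The exact design problem is to decide whether a stabilizing design exists. The approximate problem is to minimize $\lambda$ up to a given error.

We use the stability test in spectral form; compare \cite{XLSM,OM,OP}. On $m$-tuples $X$ of complex $n\times n$ matrices, define
\[
(\mathcal TX)_j\triangleq\sum_i\hat\pi_{ij}\E\{e^{A_i\tau_i}X_ie^{A_i^T\tau_i}\}.
\]

\begin{lemma}\label{test}
A design is stabilizing if and only if $2\alpha(A_i)<v_i$ for all $i$ and $\rho(\mathcal T)<1$. If $m=2$, then $\rho(\mathcal T)^2=\rho(\E\{\Phi\otimes\Phi\})$, where $\Phi=e^{A_2\tau_2}e^{A_1\tau_1}$.
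\end{lemma}

\begin{IEEEproof}
The integral $W_i=\int_0^\infty\Pr\{\tau_i>t\}e^{A_i^Tt}e^{A_it}dt$ converges exactly when $2\alpha(A_i)<v_i$, and then $W_i>0$. Its convergence is necessary for stability, as the first dwell interval shows. Let $X_i^k=\E\{x(t_k)x(t_k)^T1_{r(t_k)=i}\}$. Then $X^{k+1}=\mathcal TX^k$ and
\[
\E\int_0^\infty\norm{x(t)}^2dt=\sum_{k,i}\tr(W_iX_i^k).
\]
The sum is finite if $\rho(\mathcal T)<1$. Conversely, $\mathbf I=(I,\ldots,I)$ is a finite sum of initial tuples $X^0$. Stability thus gives $\mathcal T^k\mathbf I\to0$, and $\rho(\mathcal T)<1$ by Lemma~\ref{pos} (see Appendix). For $m=2$ the modes alternate, so $\mathcal T^2$ is block diagonal, and both blocks have the spectrum of $\E\{\Phi\otimes\Phi\}$.
\end{IEEEproof}

\begin{remark}
For $d=0$ the conditions of Lemma~\ref{test} are semialgebraic in $\Pi$. The existence of a stabilizing Markov signal is therefore decidable by Tarski's theorem \cite{BPR}. The undecidability proved below is caused by the fixed dwell times.
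\end{remark}

\section{Stabilizability Analysis}

The analysis has four steps. First, a Diophantine equation is encoded in a function of two times. Second, an auxiliary two-mode system is built whose loop gain is that function. Third, the two constructions are combined to prove undecidability. Fourth, the random part of the dwell time is used to solve the approximate problem.

\subsection{Encoding Integers in Two Times}

For $S>0$, let $\Sigma_S\triangleq\{(s,t):S\le s\le t\le2s\}$.

\begin{theorem}\label{two}
There exist an undecidable set $\mathcal H\subset\mathbb N$, commuting matrices $F_1,F_2\in\mathbb Q^{N\times N}$, a vector $b\in\mathbb Q^N$, and a vector $c_a$ whose entries are rational polynomials in $a$, such that the functions
\begin{equation}\label{fa}
f_a(s,t)=c_a^Te^{F_1s+F_2t}b,\qquad a\in\mathbb N,
\end{equation}
have the following properties.
\begin{enumerate}
\item[(i)] If $a\notin\mathcal H$, then $f_a(s,t)\ge1$ for all $s,t\ge0$.
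\item[(ii)] If $a\in\mathcal H$, then $f_a$ takes every value in $[-1,1]$ on every set $\Sigma_S$.
\end{enumerate}
\end{theorem}

The idea is as follows. A time at which several oscillators are all nearly in phase determines an integer vector close to a fixed line. Such vectors are very special. However, when they are viewed as algebraic integers, every integer vector is the quotient of two of them.

\begin{IEEEproof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, there is an integer polynomial $P(a,y)$, with $y=(y_1,\ldots,y_k)$, for which
\[
\mathcal H=\{a\in\mathbb N:P(a,y)=0\text{ for some }y\in\mathbb Z^k\}
\]
is undecidable. After adding an unused variable, we may assume that $k\ge2$ and that $P$ does not depend on $y_1$. Let $N_1\ge1$ be the degree of $P$ in $y$.

\emph{Quotients of lattice points.} The polynomial $z^k-z^{k-1}-\cdots-1$ has a simple root $\beta=\beta_1>1$, and its other roots $\beta_2,\ldots,\beta_k$ lie in the open unit disk \cite{Bra}. Let $M$ be its companion matrix, with $Me_j=e_{j+1}$ for $j<k$ and $Me_k=(1,\ldots,1)^T$. Then $\det M=\pm1$, and $\ell(y)=\sum_jy_j\beta^{j-1}$ satisfies $\ell(My)=\beta\ell(y)$. Let $M\omega=\beta\omega$ with $\ell(\omega)=1$. The entries of $\omega$ lie in $\mathbb Q(\beta)$, so $\omega_j=\Omega_j(\beta)$ for rational polynomials $\Omega_j$. Fix $\varrho$ with $\max_{i\ge2}|\beta_i|<\varrho<1$. For each $y$,
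\begin{equation}\label{pisot}
M^\nu y=\beta^\nu\ell(y)\,\omega+O(\varrho^\nu)\qquad(\nu\to\infty).
\end{equation}

For $p\in\mathbb R^k$, put $M_p=\sum_jp_jM^{j-1}$, so that $M_pe_1=p$. By the Cayley--Hamilton theorem, $M_p=M^\nu$ when $p=M^\nu e_1$. Define
\[
\Delta(p)=\det M_p,\qquad Q(a,p,q)=\Delta(p)^{N_1}P(a,M_p^{-1}q).
\]
By Cramer's rule, $Q$ is an integer polynomial. The polynomials $\Delta$ and $Q$ are homogeneous in $(p,q)$, of degrees $k$ and $kN_1$. An integer matrix of determinant one has an integer inverse, so
\begin{equation}\label{sound}
p,q\in\mathbb Z^k,\quad\Delta(p)=1,\quad Q(a,p,q)=0\quad\Longrightarrow\quad a\in\mathcal H.
\end{equation}

\emph{Reading a lattice point from a time.} Choose an integer $N_2\ge1$ with $\beta\varrho^{N_2}<1$. Let the integer $\delta$ bound the total degrees of $\Delta$ and $Q$. Let $\Gamma$ be the Taylor polynomial of $\arcsin$ of order $2N_2\delta$ at zero. It has rational coefficients, and
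\begin{equation}\label{asin}
|\epsilon-\Gamma(\sin\epsilon)|\le C|\epsilon|^{2N_2\delta}\qquad(|\epsilon|\le\pi).
\end{equation}
With an integer $\Theta_0\ge1$ to be fixed shortly, set
\begin{gather*}
\hat p_j(s)=\omega_js-\Gamma(\sin\omega_js),\qquad \Theta=\Theta_0+a^2+s^2+t^2,\\
u=\sum_{j=1}^k(2-\cos\omega_js-\cos\omega_jt).
\end{gather*}
Let $p$ and $q$ be integer vectors nearest to $\omega s/(2\pi)$ and $\omega t/(2\pi)$. We claim that $\Theta u^{N_2}\le1$ implies
\begin{equation}\label{err}
\begin{aligned}
|\Delta(\hat p(s))-(2\pi)^k\Delta(p)|&\le C_1/\Theta,\\
|Q(a,\hat p(s),\hat p(t))-(2\pi)^{kN_1}Q(a,p,q)|&\le C_1/\Theta,
\end{aligned}
\end{equation}
with $C_1$ independent of $a,s,t,\Theta_0$. Indeed, $\epsilon=\omega_js-2\pi p_j$ lies in $[-\pi,\pi]$, so
\[
2\epsilon^2/\pi^2\le1-\cos\epsilon\le u\le\Theta^{-1/N_2}.
\]
By \eqref{asin}, $\hat p_j(s)-2\pi p_j=\epsilon-\Gamma(\sin\epsilon)=O(\Theta^{-\delta})$. The same bound holds for $\hat p_j(t)-2\pi q_j$. All arguments of $\Delta$ and $Q$ are $O(\Theta)$, so their gradients are $O(\Theta^{\delta-1})$. The mean value theorem and homogeneity give \eqref{err}.

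Fix $\Theta_0\ge C_1$, and let $N_0$ be the integer nearest to $(2\pi)^k$. Define
\[
g_a(s,t)=\Theta u^{N_2}+\bigl(\Delta(\hat p(s))-N_0\bigr)^2+Q(a,\hat p(s),\hat p(t))^2.
\]
Suppose that $g_a(s,t)\le1$. Then each of the three terms is at most one, and \eqref{err} yields
\[
(2\pi)^k|\Delta(p)-1|\le\tfrac52,\qquad(2\pi)^{kN_1}|Q(a,p,q)|\le2.
\]
Since $\Delta(p)$ and $Q(a,p,q)$ are integers, \eqref{sound} applies. Hence
\begin{equation}\label{no}
a\notin\mathcal H\quad\Longrightarrow\quad g_a>1\text{ everywhere}.
\end{equation}

Now let $a\in\mathcal H$, and let $y$ be an integer solution. By adjusting the unused entry $y_1$, we arrange that $1\le\ell(y)\le2$. For even $\nu$, put
\[
s_\nu=2\pi\beta^\nu,\qquad t_\nu=\ell(y)s_\nu.
\]
By \eqref{pisot}, for large $\nu$ the nearest integer vectors are $p=M^\nu e_1$ and $q=M^\nu y$, and $u=O(\varrho^{2\nu})$. Since $\Theta=O(\beta^{2\nu})$, we have $\Theta u^{N_2}\to0$. Also $\Delta(p)=\det M^\nu=1$ and $Q(a,p,q)=P(a,y)=0$. As $\Theta\to\infty$, \eqref{err} gives
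\begin{equation}\label{yes}
g_a(s_\nu,t_\nu)\to\bigl((2\pi)^k-N_0\bigr)^2\le\tfrac14.
\end{equation}

\emph{Passing to rational data.} Let $g_a^{(i)}$ be obtained from the formula for $g_a$ by replacing each $\omega_j$ with $\Omega_j(\beta_i)$. There is an integer $B\ge1$ such that
\[
\sum_{i=2}^k|4g_a^{(i)}(s,t)-3|\le B(1+a)^Be^{B(s+t)}\qquad(a\in\mathbb N,\ s,t\ge0).
\]
Choose a positive integer $\kappa_0$ with $\kappa_0\beta>\kappa_0+B$, and define
\[
f_a(s,t)=\sum_{i=1}^ke^{\kappa_0\beta_i(s+t)}\bigl(4g_a^{(i)}(s,t)-3\bigr)+B(1+a)^Be^{(\kappa_0+B)(s+t)}.
\]
Every derivative of $f_a$ at the origin is a rational polynomial in $a,\beta_1,\ldots,\beta_k$ that is symmetric in the $\beta_i$. It is therefore a rational polynomial in $a$. In particular $f_a$ is real, and for $s,t\ge0$,
\begin{equation}\label{dom}
0\le f_a-e^{\kappa_0\beta(s+t)}(4g_a-3)\le2B(1+a)^Be^{(\kappa_0+B)(s+t)}.
\end{equation}
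Property (i) follows from \eqref{no} and \eqref{dom}. If $a\in\mathcal H$, then $f_a(s_\nu,t_\nu)\to-\infty$ by \eqref{yes} and \eqref{dom}. On the other hand, some $\omega_j$ is nonzero, and whenever $s>0$ and $\cos\omega_js=-1$ we have $g_a(s,s)\ge1$ and $f_a(s,s)\ge1$. Each $\Sigma_S$ is convex and contains points of both kinds. This proves (ii).

It remains to obtain the form \eqref{fa}. The function $f_a$ is a linear combination of finitely many terms $s^it^je^{\mu s+\mu't}$, which do not depend on $a$ and have algebraic $\mu,\mu'$. So one monic rational polynomial $\chi$ satisfies $\chi(\partial_s)f_a=\chi(\partial_t)f_a=0$ for all $a$. The vector $Y$ of derivatives $\partial_s^i\partial_t^jf_a$, $0\le i,j<\deg\chi$, obeys
\[
\partial_sY=(F\otimes I)Y,\qquad\partial_tY=(I\otimes F)Y,
\]
where $F$ is a companion matrix of $\chi$. Thus \eqref{fa} holds with $F_1=F^T\otimes I$, $F_2=I\otimes F^T$, $b=e_1$ and $c_a=Y(0,0)$.
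\end{IEEEproof}

\begin{remark}
By Theorem~\ref{two}, there is one system with two commuting rational modes and one initial state for which it is undecidable whether a given rational hyperplane, or half-space, can be reached with at most one switch.
\end{remark}

\subsection{An Auxiliary Two-Mode System}

In this subsection $F_1,F_2$ are any commuting real $N\times N$ matrices, $b,c\in\mathbb R^N$, $K>0$, and $\psi(s,t)\triangleq c^Te^{F_1s+F_2t}b$. The auxiliary system has the state $z=(z_0,z_1,z_2,z_3)\in\mathbb R\times(\mathbb R^N)^3$ and the modes
\begin{equation}\label{aux}
A_1=\begin{bmatrix}0&0&0&Kc^T\\0&F_1-KI&0&0\\0&KI&F_1&0\\0&0&0&-KI\end{bmatrix},\qquad
A_2=\begin{bmatrix}-K&0&0&0\\Kb&0&0&0\\0&0&F_2-KI&0\\0&0&KI&F_2\end{bmatrix}.
\end{equation}
With $\theta=e^{-K\tau}$, their flows are
\begin{equation}\label{flow}
\begin{aligned}
e^{A_1\tau}z&=\bigl(z_0+(1-\theta)c^Tz_3,\ \theta e^{F_1\tau}z_1,\ e^{F_1\tau}(z_2+(1-\theta)z_1),\ \theta z_3\bigr),\\
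e^{A_2\tau}z&=\bigl(\theta z_0,\ z_1+(1-\theta)bz_0,\ \theta e^{F_2\tau}z_2,\ e^{F_2\tau}(z_3+(1-\theta)z_2)\bigr).
\end{aligned}
\end{equation}
The state is passed around a loop of four registers. Exponential transfer between registers is also used in \cite{SLL}. What matters here is that the sending and the receiving register always run under the same dynamics, so the duration of a transfer does not blur the arguments of $\psi$.

The first lemma gives an obstruction to stability that is valid for all dwell times.

\begin{lemma}\label{cone}
Let $\eta$ be either identically zero or exponential with parameter one. In the second case assume $\alpha(F_i)<1$. Put $R_i=\E e^{F_i\eta}$, and suppose that
\[
c^TR_1R_2e^{F_1s+F_2t}b\ge1\qquad(s,t\ge0).
\]
Then there is a set $\mathcal K$, containing $(1,0,0,0)$ and bounded away from the origin, which is mapped into itself by $\E e^{A_i(d+\eta)}$ for $i=1,2$ and every $d\ge0$.
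\end{lemma}

\begin{IEEEproof}
Let $\mathcal C_1$ be the closed convex hull of $\{e^{F_1s+F_2t}b:s,t\ge0\}$, and let $\mathcal C_2=R_1\mathcal C_1$ and $\mathcal C_3=R_2\mathcal C_2$. Each $R_i$ equals $I$ or $(I-F_i)^{-1}$. So the three sets are closed, convex and invariant under $e^{F_i\tau}$ for $\tau\ge0$. Moreover $c^Ty\ge1$ on $\mathcal C_3$. Define
\[
\mathcal K=\Bigl\{(\mu_0,\mu_1y_1,\mu_2y_2,\mu_3y_3):\ y_j\in\mathcal C_j,\ \mu_j\ge0,\ \textstyle\sum_{j=0}^3\mu_j\ge1\Bigr\}.
\]
The linear form $z_0+c^T(R_1R_2z_1+R_2z_2+z_3)$ is at least one on $\mathcal K$, so $\mathcal K$ is bounded away from the origin.

Let $\tau=d+\eta$, $\theta=e^{-K\tau}$ and $\bar\theta=\E\theta$. Let $\sigma$ be exponential with parameter $K$ and independent of $\eta$. Given $\sigma$ and the event $\sigma<\tau$, the variable $\tau-\max(d,\sigma)$ has the law of $\eta$. This is trivial if $\eta=0$, and it is the memoryless property otherwise. Therefore
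\begin{equation}\label{mem}
\E\{(1-\theta)e^{F_i\tau}\}=\E\{1_{\sigma<\tau}e^{F_i\tau}\}=\E\{1_{\sigma<\tau}e^{F_i\max(d,\sigma)}\}R_i,
\end{equation}
and $\Pr\{\sigma<\tau\}=1-\bar\theta$. An average of points of a closed convex set stays in that set. Hence the matrix \eqref{mem} maps $\mathcal C_i$ into $(1-\bar\theta)\mathcal C_{i+1}$. Likewise $\E\{\theta e^{F_i\tau}\}$ maps each $\mathcal C_j$ into $\bar\theta\mathcal C_j$, and $\E e^{F_i\tau}$ maps each $\mathcal C_j$ into itself.

By \eqref{flow}, the image of a point of $\mathcal K$ has the same form as that point, with the weights
\begin{align*}
&\bigl(\mu_0+(1-\bar\theta)\mu_3c^Ty_3,\ \bar\theta\mu_1,\ \mu_2+(1-\bar\theta)\mu_1,\ \bar\theta\mu_3\bigr)&&\text{for }i=1,\\
&\bigl(\bar\theta\mu_0,\ \mu_1+(1-\bar\theta)\mu_0,\ \bar\theta\mu_2,\ \mu_3+(1-\bar\theta)\mu_2\bigr)&&\text{for }i=2.
\end{align*}
The weights remain nonnegative, and their sum does not decrease.
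\end{IEEEproof}

For long dwell times, $\Phi(s,t)\triangleq e^{A_2t}e^{A_1s}$ is close to the map obtained by setting $\theta=0$ in \eqref{flow}, namely
\[
\Phi_0(s,t)z\triangleq\bigl(0,\ b(z_0+c^Tz_3),\ 0,\ e^{F_1s+F_2t}(z_1+z_2)\bigr).
\]
Precisely, if $\norm{e^{F_i\tau}}\le Ce^{L\tau}$ for $\tau\ge0$, with $L\ge0$, then \eqref{flow} gives
\begin{equation}\label{close}
\norm{\Phi}+\norm{\Phi_0}\le Ce^{L(s+t)},\qquad\norm{\Phi-\Phi_0}\le Ce^{L(s+t)-K\min(s,t)}.
\end{equation}

\begin{lemma}\label{loop}
For any random pair $(s,t)$ with $\E\norm{\Phi_0(s,t)}^2<\infty$,
\[
\rho(\E\{\Phi_0\otimes\Phi_0\})\le\bigl(\E\psi(s,t)^2\bigr)^{1/2}.
\]
In particular, $\rho(\Phi_0(s,t))=0$ at every zero of $\psi$.
\end{lemma}

\begin{IEEEproof}
Take independent copies $(s_k,t_k)$ and a deterministic $z^0$. Let $z^k=\Phi_0(s_k,t_k)z^{k-1}$ and $\xi_k=z_0^k+c^Tz_3^k$. For $k\ge2$,
\[
z^k=\bigl(0,\ b\,\xi_{k-1},\ 0,\ e^{F_1s_k+F_2t_k}b\,\xi_{k-2}\bigr),\qquad\xi_k=\psi(s_k,t_k)\xi_{k-2}.
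\]
By independence, $\E\xi_k^2=\E\psi^2\,\E\xi_{k-2}^2$ and $\E\norm{z^k}^2\le C(\E\xi_{k-1}^2+\E\xi_{k-2}^2)$. Hence $\limsup_k(\E\norm{z^k}^2)^{1/k}\le(\E\psi^2)^{1/2}$ for every $z^0$. Finally, $\norm{(\E\{\Phi_0\otimes\Phi_0\})^k}$ is at most $\E\norm{\Phi_0(s_k,t_k)\cdots\Phi_0(s_1,t_1)}^2$, and Gelfand's formula gives the result.
\end{IEEEproof}

\subsection{Undecidability Result}

\begin{theorem}\label{main}
For each of the following tasks there is a dimension $n$ such that no algorithm performs the task for all admissible inputs $A_1,A_2\in\mathbb Q^{n\times n}$.
\begin{enumerate}
\item[(a)] Given Metzler matrices $A_1,A_2$, decide whether some $d_1,d_2\ge0$ make \eqref{sys} stochastically stable when $\Pi=\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$.
\item[(b)] Given that one of the following alternatives holds, decide which:
\begin{itemize}
\item some design with $v_1=v_2\ge1$ has $\lambda(d,\Pi)\le-1$;
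\item there are an initial state and $\delta>0$ such that $\norm{x(t)}\ge\delta e^t$ for all $t\ge0$ and every switching signal.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Take the data of Theorem~\ref{two} and an integer $L\ge\max_i\norm{F_i}$. For each task we compute an input from $a$ whose answer tells whether $a\in\mathcal H$. Write $\bar d=d_1+d_2$, and note that $\min(d_1,d_2)\ge\bar d/3$ on $\Sigma_S$. Constants may depend on $a$, but not on $d$.

(a) Fix a simplex $\mathcal D\subset\mathbb R^N$ with rational vertices that contains $0$ and $b$ in its interior. Choose an integer $\kappa\ge2L+1$ so large that both vector fields $(F_i-\kappa I)y$ point into $\mathcal D$ on its boundary. Put
\[
\tilde F_i=\diag(0,F_i-\kappa I),\qquad\tilde b=\begin{bmatrix}1\\b\end{bmatrix},\qquad
\tilde c^T=\begin{bmatrix}1&\epsilon_ac_a^T\end{bmatrix}(I-\tilde F_1)(I-\tilde F_2).
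\]
Here $\epsilon_a>0$ is rational and so small that $\tilde c^T$ is nonnegative on $\{1\}\times\mathcal D$. It can be computed from the vertices of $\mathcal D$. Form \eqref{aux} from these data, with $n=3N+4$ and $K=3n^2(\kappa+1)$.

The simplicial cone over $\{1\}\times\mathcal D$ is invariant under $e^{\tilde F_i\tau}$ and contains $\tilde b$. In the rational basis given by the vertices of $\{1\}\times\mathcal D$, the $\tilde F_i$ are therefore Metzler and $\tilde b,\tilde c$ are nonnegative. Using this basis in each vector register makes $A_1,A_2$ Metzler, and it does not affect stability. Also $\alpha(A_i)=0$, so the first condition of Lemma~\ref{test} holds.

Let $\psi$ be the loop gain of these data. Then $\psi=1+\zeta$ with $|\zeta(s,t)|\le Ce^{-(\kappa-L)(s+t)}$. Since $R_i=(I-\tilde F_i)^{-1}$ for unit rates,
\begin{equation}\label{mean}
\E\psi(\tau_1,\tau_2)=\tilde c^TR_1R_2e^{\tilde F_1d_1+\tilde F_2d_2}\tilde b=1+\epsilon_ae^{-\kappa\bar d}f_a(d_1,d_2).
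\end{equation}

Suppose that $a\notin\mathcal H$. Then \eqref{mean} is at least one for all $d$, so Lemma~\ref{cone} applies. The modes alternate and the dwell times are independent. Starting from $(1,0,0,0)$, we thus have $\E x(t_k)\in\mathcal K$ for all $k$. So $\E\norm{x(t_k)}^2$ does not tend to zero, $\rho(\mathcal T)\ge1$, and no $d$ is stabilizing.

Suppose that $a\in\mathcal H$. Choose $d\in\Sigma_S$ with $f_a(d_1,d_2)=-1$. By \eqref{mean} and $2(\kappa-L)\ge\kappa+1$,
\[
\E\psi(\tau_1,\tau_2)^2=1+2\E\zeta+\E\zeta^2\le1-2\epsilon_ae^{-\kappa\bar d}+Ce^{-(\kappa+1)\bar d}.
\]
The flows $e^{\tilde F_i\tau}$ are bounded, so \eqref{close} holds with zero in place of $L$. Thus the $n^2\times n^2$ matrices $\E\{\Phi\otimes\Phi\}$ and $\E\{\Phi_0\otimes\Phi_0\}$ are bounded uniformly in $d$ and differ by at most $Ce^{-K\bar d/3}$. Lemma~\ref{loop}, Lemma~\ref{spec}(i) and the inequality $\sqrt{1+y}\le1+y/2$ give
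\[
\rho(\E\{\Phi\otimes\Phi\})\le1-\epsilon_ae^{-\kappa\bar d}+Ce^{-(\kappa+1)\bar d}.
\]
For large $S$ the right side is less than one, and $d$ is stabilizing by Lemma~\ref{test}.

(b) Form \eqref{aux} from $F_1,F_2,b,c_a$, with $n=3N+1$ and $K=3n(L+3)$. The input is the pair $A_1+I$, $A_2+I$.

If $a\notin\mathcal H$, apply Lemma~\ref{cone} with $\eta=0$. The solution of \eqref{aux} from $(1,0,0,0)$ stays in $\mathcal K$ under every switching signal. This gives the second alternative for the input pair.

If $a\in\mathcal H$, choose $d\in\Sigma_S$ with $f_a(d_1,d_2)=0$. By Lemma~\ref{loop}, Lemma~\ref{spec}(i) and \eqref{close},
\[
\rho(\Phi(d_1,d_2))\le Ce^{L\bar d-K\bar d/(3n)}=Ce^{-3\bar d}.
\]
Fix $S$ so large that $e^{2\bar d}\rho(\Phi(d_1,d_2))<1$. As $v_1=v_2\to\infty$, the expected Kronecker square in Lemma~\ref{test}, formed for the modes $A_i+2I$, tends to $e^{4\bar d}\,\Phi(d_1,d_2)\otimes\Phi(d_1,d_2)$. So for large rates the design stabilizes $A_i+2I$. This is the first alternative for the input pair.
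\end{IEEEproof}

\begin{remark}
Part (a) remains true when both subsystems are required to be exponentially unstable. Append the blocks $\diag(0.1,-0.3)$ to $A_1$ and $\diag(-0.3,0.1)$ to $A_2$. By Lemma~\ref{test}, the appended system is stochastically stable on $\Sigma_S$ for large $S$, so the answer is unchanged.
\end{remark}

\begin{remark}
In the second alternative of (b), every design has $\lambda\ge1$. Hence no algorithm approximates the infimum of $\lambda$ over all designs with an error smaller than one. The proof of (b) also settles the deterministic problem: it is undecidable whether $\rho(e^{A_2t}e^{A_1s})<1$ for some $s,t\ge0$.
\end{remark}

\subsection{Approximate Design with Bounded Rates}

The stabilizing designs in Theorem~\ref{main}(b) rely on a cancellation that needs very accurate timing. We now show that a fixed amount of randomness limits such cancellations. Noise is known to restore computability for invariant measures of dynamical systems \cite{BGR}. The mechanism here is that a certain Gram matrix becomes positive definite.

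Write
\[
e^{A_it}=\sum_l\varphi_{il}(t)B_{il},\qquad\varphi_{il}(t)=e^{\mu t}t^j/j!,\qquad B_{il}=(A_i-\mu I)^jP_{i\mu}.
\]
The index is $l=(\mu,j)$, where $\mu$ is an eigenvalue of $A_i$ with spectral projector $P_{i\mu}$, and $j\ge0$ is less than the size of its largest Jordan block. Put $\alpha_{il}=\operatorname{Re}\mu$, and let $\bar n$ be the size of the largest Jordan block of any $A_i$. For positive semidefinite matrices $H=(H_1,\ldots,H_m)$, define
\[
(\mathcal T[H]X)_j\triangleq\sum_i\hat\pi_{ij}\sum_{l,l'}(H_i)_{ll'}B_{il}X_iB_{il'}^*.
\]
This map is linear in $H$ and preserves positive semidefiniteness. By Lemma~\ref{pos}, $\rho(\mathcal T[H])$ is nondecreasing in $H$. The operator of Lemma~\ref{test} for the modes $A_i+\gamma I$ is $\mathcal T[G^\gamma]$, where
\[
G_i^\gamma(d_i,v_i)\triangleq\E\{e^{2\gamma\tau_i}\varphi_i(\tau_i)\varphi_i(\tau_i)^*\},\qquad v_i>2\alpha(A_i)+2\gamma.
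\]

Fix one mode and omit its index. The entries of $\varphi$ are linearly independent on every interval. Hence $G^\gamma>0$, and $G^\gamma>G^0$ if $\gamma>0$. Moreover $\varphi(d+t)=\diag(e^{\mu d})e^{Jd}\varphi(t)$, where $J$ is a direct sum of nilpotent shifts and $\norm{e^{\pm Jd}}\le(1+d)^{\bar n-1}$. With $\Lambda(d)\triangleq\diag(e^{2\alpha_ld})$, it follows that
\begin{equation}\label{gram}
\frac{(1+d)^{-2(\bar n-1)}}{\norm{G^\gamma(0,v)^{-1}}}\Lambda(d)\le e^{-2\gamma d}G^\gamma(d,v)\le\norm{G^\gamma(0,v)}(1+d)^{2(\bar n-1)}\Lambda(d).
\end{equation}
The bounds contain no oscillating terms. To exploit this, define the convex piecewise linear function
\begin{equation}\label{h}
h(d)\triangleq\max\frac1k\sum_{j=1}^k\alpha_{i_jl_j}d_{i_j}.
\end{equation}
The maximum is over $1\le k\le mn^2$ and all indices with $\hat\pi_{i_1i_2}\cdots\hat\pi_{i_ki_1}>0$ and $\tr(B_{i_kl_k}\cdots B_{i_1l_1})\ne0$. The following theorem is an asymptotic relative of Kingman's convexity theorem for nonnegative matrices \cite{Kin}.

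\begin{theorem}\label{shape}
Let $A_1,\ldots,A_m$ be real matrices, and fix $\Pi$ with $2\alpha(A_i)<v_i$ for all $i$. There is a constant $C$ such that, for all $d\in[0,\infty)^m$,
\[
\bigl|\tfrac12\log\rho(\mathcal T)-h(d)\bigr|\le w(d)\triangleq C+(\bar n-1)\log(1+\max_id_i).
\]
In particular, $(d,\Pi)$ is stabilizing if $h(d)<-w(d)$, and it is not stabilizing if $h(d)\ge w(d)$.
\end{theorem}

\begin{IEEEproof}
Let $\mathcal S=\mathcal T[\Lambda_1(d_1),\ldots,\Lambda_m(d_m)]$. By \eqref{gram} and monotonicity, each of $\rho(\mathcal T)$ and $\rho(\mathcal S)$ is at most $C(1+\max_id_i)^{2(\bar n-1)}$ times the other. They are positive, because $\E\norm{x(t_k)}^2>0$ for $x(0)\ne0$ shows that $\mathcal T$ is not nilpotent.

The map $X\mapsto BXB^*$ has trace $|\tr B|^2$. Therefore
\[
\tr\mathcal S^k=\sum\hat\pi_{i_1i_2}\cdots\hat\pi_{i_ki_1}\,\bigl|\tr(B_{i_kl_k}\cdots B_{i_1l_1})\bigr|^2\exp\Bigl(2\sum_j\alpha_{i_jl_j}d_{i_j}\Bigr).
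\]
The coefficients of the exponentials are nonnegative and do not depend on $d$. By Lemma~\ref{spec}(ii), $\rho(\mathcal S)$ is within constant factors of $\max_{k\le mn^2}(\tr\mathcal S^k)^{1/k}$. Hence the maximum in \eqref{h} is over a nonempty set, and $\rho(\mathcal S)$ is within constant factors of $e^{2h(d)}$. The last assertion follows from Lemma~\ref{test}.
\end{IEEEproof}

The same estimate leads to a design algorithm. The set $\mathcal P$ below may be a single matrix, or it may leave both the rates and the transition probabilities to the designer.

\begin{theorem}\label{alg}
There is an algorithm with the following input and output. The input consists of rational matrices $A_1,\ldots,A_m$, rational numbers $\varepsilon>0$ and $0<v_-\le v_+$, and a nonempty set $\mathcal P$ of transition rate matrices. The set $\mathcal P$ is given by finitely many rational polynomial equations and inequalities, and $v_-\le v_i\le v_+$ holds on it for all $i$. The output is a rational number $\gamma$ and a design $(d,\Pi)$, with $d$ rational and $\Pi\in\mathcal P$ algebraic, such that
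\[
\gamma-3\varepsilon\le\lambda^*\le\lambda(d,\Pi)\le\gamma,\qquad\lambda^*\triangleq\inf_{d'\ge0,\ \Pi'\in\mathcal P}\lambda(d',\Pi').
\]
\end{theorem}

\begin{IEEEproof}
We first construct a test that either returns a stabilizing design or certifies $\lambda^*\ge-2\varepsilon$.

Compute rational numbers $u_i\in[2\alpha(A_i)+3\varepsilon,\,2\alpha(A_i)+4\varepsilon]$, and let $V_i=[\max(v_-,u_i),v_+]$. If $\Pi\in\mathcal P$ has some $v_i\notin V_i$, then by Lemma~\ref{test} no $d$ stabilizes the modes $A_j+2\varepsilon I$, so $\lambda(d,\Pi)\ge-2\varepsilon$. In particular the test is finished if some $V_i$ is empty. Otherwise we compute, for each mode, a semialgebraic set $Z_i$ of pairs $(v,H)$, with $v\in V_i$ and $H\ge0$, such that:
\begin{enumerate}
\item for every $d\ge0$ and $v\in V_i$, some $(v,H)\in Z_i$ has $H\le G_i^\varepsilon(d,v)$;
\item for every $(v,H)\in Z_i$, some $d\ge0$ has $G_i^0(d,v)\le H$.
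\end{enumerate}
The mode index is omitted during this construction.

Consider long dwell times first. Choose integers $q\ge1$ and $k_l$ with
\[
\alpha_l+\varepsilon/3\le k_l/q\le\alpha_l+2\varepsilon/3.
\]
The entries of $G^0(0,v)$ and $G^\varepsilon(0,v)$ are rational functions of $v$ with algebraic coefficients. So we can compute a common bound $C_2$ for $\norm{G^0(0,v)}$ and $\norm{G^\varepsilon(0,v)^{-1}}$ on $V$. Compute an integer $y_0\ge1$ such that $C_2(1+d)^{2n}\le e^{2\varepsilon d/3}$ whenever $y\triangleq e^{2d/q}\ge y_0$. For these $d$ and all $v\in V$, \eqref{gram} gives
\[
G^0(d,v)\le e^{2\varepsilon d/3}\Lambda(d)\le\diag(y^{k_l})\le e^{4\varepsilon d/3}\Lambda(d)\le G^\varepsilon(d,v).
\]
Put into $Z$ all pairs $(v,\diag(y^{k_l}))$ with $v\in V$ and $y\ge y_0$.

The remaining pairs $(d,v)$ lie in the compact rectangle $[0,qy_0]\times V$. There $G^0<G^\varepsilon$, and both functions are explicit, with computable Lipschitz constants. Subdivide the rectangle until each piece has a Hermitian matrix $H$, with entries in $\mathbb Q(\sqrt{-1})$, that is certified to satisfy $G^0\le H\le G^\varepsilon$ on the whole piece. This process terminates, since on small pieces a close approximation to $(G^0+G^\varepsilon)/2$ at the center works. For each piece, put into $Z$ the pairs $(v,H)$ with $v$ in the $v$-range of that piece. Properties 1) and 2) now hold.

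Consider the statement that there exist $\Pi\in\mathcal P$ and $H_1,\ldots,H_m$ with $(v_i,H_i)\in Z_i$ and $\rho(\mathcal T[H])<1$. It is a first-order statement over the reals with algebraic coefficients. It can therefore be decided, and an algebraic witness can be computed when it is true \cite{BPR}.

If the statement is true, property 2) and Lemma~\ref{test} show that the witness $\Pi$ is stabilizing for some $d$. By continuity, some rational $d$ also works. It is found by evaluating $\rho(\mathcal T)$ at more and more rational points with increasing precision. If the statement is false, property 1) shows that no design with $\Pi\in\mathcal P$ and all $v_i\in V_i$ stabilizes $A_i+\varepsilon I$. Hence $\lambda^*\ge-2\varepsilon$. This completes the test.

Apply the test to $A_i-\gamma I$ for $\gamma=\gamma_0,\gamma_0-\varepsilon,\ldots$, where $\gamma_0>\max_i\norm{A_i}+2\varepsilon$ is rational. Success yields a design with $\lambda\le\gamma$, and failure yields $\lambda^*\ge\gamma-2\varepsilon$. Since $|\lambda^*|\le\max_i\norm{A_i}$, the first test succeeds and some later test fails. Return the value $\gamma$ and the design from the last success before the first failure.
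\end{IEEEproof}

\begin{remark}
Theorem~\ref{main} shows that two features of Theorem~\ref{alg} cannot be removed. By part (a), the tolerance cannot be replaced by an exact decision, even for a single $\Pi$. By part (b), the upper bound $v_+$ cannot be dropped. No bound on the running time is claimed.
\end{remark}

\section{Illustrative Example}

We first illustrate the encoding for $k=2$. Here $\beta=(1+\sqrt5)/2$ and $\omega=(\beta^{-1},1)^T/\sqrt5$. To store $y=(-3,3)^T$, for which $\ell(y)\approx1.854$, take $s=2\pi\beta^{10}$ and $t=\ell(y)s$. Then
\[
\frac{\omega s}{2\pi}\approx\begin{bmatrix}33.994\\55.004\end{bmatrix},\qquad
\frac{\omega t}{2\pi}\approx\begin{bmatrix}63.029\\101.982\end{bmatrix}.
\]
Rounding gives $p=(34,55)^T$ and $q=(63,102)^T$. The matrix $M_p=\left[\begin{smallmatrix}34&55\\55&89\end{smallmatrix}\right]$ has determinant one, and $M_p^{-1}q=(-3,3)^T$. Larger even powers of $\beta$ store the same vector with smaller phase errors.

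Next we apply Theorem~\ref{shape} to the three systems of \cite{XLSM}, which have $v_1=v_2=1$. Two modes must alternate, so $2h(d)\le\alpha(A_1)d_1+\alpha(A_2)d_2$. Equality holds if the product of the leading spectral projectors has nonzero trace. That trace is $1$ in Cases 1 and 2, where one of the projectors is $I$, and it is $5/99$ in Case 3. This gives Table~\ref{tab}.

\begin{table}[hbt]
\centering
\caption{The function $h$ for the three systems of \cite{XLSM}}
\label{tab}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|cc|c|}
\hline
Case&$A_1$&$A_2$&$2h(d)$\\\hline
1&$\left[\begin{smallmatrix}-1.2&5\\0&-1\end{smallmatrix}\right]$&$\left[\begin{smallmatrix}-0.6&0\\1&-0.6\end{smallmatrix}\right]$&$-d_1-0.6d_2$\\\hline
2&$\left[\begin{smallmatrix}-1&0\\1&-1\end{smallmatrix}\right]$&$\left[\begin{smallmatrix}0.3&0.1\\0&0.2\end{smallmatrix}\right]$&$-d_1+0.3d_2$\\\hline
3&$\left[\begin{smallmatrix}-0.5&0\\0.1&0.4\end{smallmatrix}\right]$&$\left[\begin{smallmatrix}0.3&1.5\\0&-3\end{smallmatrix}\right]$&$0.4d_1+0.3d_2$\\\hline
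\end{tabular}
\end{table}

In Case 1 the instability region is bounded. In Case 2 the boundary between the two regions stays within a logarithmic distance of the line $d_1=0.3d_2$, which accounts for the nearly straight boundary observed in \cite{XLSM}. In Case 3 the stability region is bounded.

\section{Conclusions}

This paper studied the choice of stabilizing parameters for switching signals whose dwell times have a fixed and a random part. Two dwell times can carry an arbitrary integer vector, and this makes the exact design problem undecidable for two modes in a fixed dimension. The optimal growth rate cannot be approximated when the transition rates are unbounded, but it can be computed when they lie in a known compact interval of positive numbers. The dimension produced by the proof is large and has not been optimized. It remains to find the smallest dimension in which undecidability occurs, to treat a common dwell time $d_1=d_2$, and to determine the complexity of approximate design.

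\appendix

The proofs above use two lemmas on spectral radii.

\begin{lemma}\label{spec}
Let $X,Y$ be complex $N\times N$ matrices. Then
\begin{enumerate}
\item[(i)] $\rho(Y)\le\rho(X)+(\norm X+\norm Y)^{1-1/N}\norm{X-Y}^{1/N}$;
\item[(ii)] $c_N\rho(X)\le\max_{1\le k\le N}|\tr X^k|^{1/k}\le N\rho(X)$, where $c_N>0$ depends only on $N$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By Elsner's theorem \cite{Els}, the distance from each eigenvalue of $Y$ to the spectrum of $X$ is at most the last term in (i). The upper bound in (ii) is immediate. For the lower bound, regard the middle expression as a function of the $N$ eigenvalues. It is continuous and homogeneous of degree one. By Newton's identities it vanishes only at the origin. So it has a positive minimum on the compact set where the largest modulus is one.
\end{IEEEproof}

\begin{lemma}\label{pos}
Call a linear map on $m$-tuples of matrices positive if it preserves tuples of positive semidefinite matrices. If $\mathcal S$ is positive, then $\norm{\mathcal S^k}\le C\norm{\mathcal S^k\mathbf I}$, with $C$ independent of $k$. If $\mathcal S'-\mathcal S$ is also positive, then $\rho(\mathcal S)\le\rho(\mathcal S')$.
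\end{lemma}

\begin{IEEEproof}
If $-\mathbf I\le X\le\mathbf I$, then $-\mathcal S^k\mathbf I\le\mathcal S^kX\le\mathcal S^k\mathbf I$. Splitting a general tuple into its Hermitian and skew-Hermitian parts gives the first claim. The second follows from $0\le\mathcal S^k\mathbf I\le(\mathcal S')^k\mathbf I$ and Gelfand's formula.
\end{IEEEproof}

\end{document}
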